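\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax\let\endproof\relax
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\LARGE\bf The Urn Mechanism for Horizon-Free Private Release of Bordered Policies under Known Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A privatized policy is used again each time a state is revisited, so small errors in its action probabilities can add up to a large error in reward. We show that this accumulation can be avoided entirely when the dynamics are public. We consider a discounted Markov decision process with $m$ states and effective horizon $H$, and policies whose action probabilities are all at least $\eta$. Two policies are adjacent if they are within $b$ in the 1-norm. We introduce a polynomial-time mechanism that outputs a stationary policy with an exactly unbiased occupancy measure. Under $\rho$-concentrated differential privacy with $\rho\ge b^2/\eta^2$, its normalized total reward has standard deviation $O(b/(\eta\sqrt\rho))$ for every fixed reward function with values in $[0,1]$. The bound does not depend on the horizon or on the numbers of states and actions. A variant provides pure differential privacy at the cost of a factor $O(\sqrt{\log m})$. With at least three states, $n\ge3$ actions and $1/H\le\eta\le1/(2n)$, we prove that the first bound is optimal for $2b^2/\eta^2\le\rho\le1/4$. In the same range, a mechanism that does not use the dynamics must lose a further factor of order $\min\{\sqrt m,(\eta H)^{1/4}\}$. Under R\'enyi privacy of order two, the Dirichlet mechanism loses exactly this factor.
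\end{abstract}

\section{Introduction}
A randomized policy in a Markov decision process (MDP) assigns a point of the unit simplex to each state. Such a policy can describe how a person drives or consumes energy, and publishing it can expose that behavior. With this application in mind, Gohari, Wu, Hale and Topcu~\cite{source} introduced the Dirichlet mechanism, which provides differential privacy~\cite{dwork} while keeping its output in the simplex. They computed the mean and variance of each output entry. They left for future work the accuracy of a privatized policy in terms of the total reward it collects.

Accuracy of the entries does not settle this question. The total reward is a nonlinear function of the policy, and the error made at a state is repeated at every visit. Let $H$ be the effective horizon, and normalize total rewards to lie in $[0,1]$. The standard performance-difference bound~\cite{kakade} multiplies the error in the policy by $H$, and variance-based analyses of sampled models~\cite{azar} give the scale $\sqrt H$. Guarantees of either kind become vacuous for long horizons. In this paper we determine how much of this loss privacy really forces. We work with bordered policies, whose entries are all at least $\eta$, and we protect changes of size $b$ in the 1-norm.

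Our main result is that there need be no such loss if the dynamics are public. We introduce the \emph{urn mechanism}, which keeps an urn of sampled actions at each state and repeatedly adds and removes correlated actions across all of the urns. It runs in polynomial time, does not use the reward function, and outputs a stationary policy. For every fixed reward function, the output has exactly the total reward of the input in expectation. Under $\rho$-concentrated differential privacy with $\rho\ge b^2/\eta^2$, the standard deviation is at most $b/(\eta\sqrt{2\rho})$, for every horizon and every size of the MDP (Theorem~\ref{thm:urn}). The output also resembles the input at each state: when weighted by visits, its entries obey the mean formula and the variance bound known for the Dirichlet mechanism. For pure $\epsilon$-differential privacy with $\epsilon\ge b/\eta$ and $m\ge2$ states, a variant is again unbiased and has standard deviation $O(b\sqrt{\log m}/(\eta\epsilon))$ (Theorem~\ref{thm:pure}).

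We then answer the question of~\cite{source} for the Dirichlet mechanism itself. Suppose that there are $m\ge3$ states and $n\ge3$ actions, and that $1/H\le\eta\le1/(2n)$. We show that the worst-case root-mean-square reward error of the Dirichlet mechanism with parameter $k$ is of order
\[
\min\left\{1,\ \frac{\min\{\sqrt m,\ (\eta H)^{1/4}\}}{\sqrt{k\eta}}\right\}.
\]
The horizon therefore enters through its fourth root. Under R\'enyi privacy of order two, and in the range of privacy levels given in Corollary~\ref{cor}, no mechanism that ignores the dynamics does better by more than a constant. In that range the urn mechanism is optimal among all mechanisms, and a three-state MDP is already as hard as any other.

The closest earlier works privatize each row separately. The journal version of~\cite{source} is~\cite{journal}, and R\'enyi guarantees for Dirichlet sampling appear in~\cite{ponnoprat}. The work in~\cite{synthesis} privatizes transition probabilities and bounds the cost of planning with them through optimistic and pessimistic value functions. The works in~\cite{fallin,benvenuti} privatize stochastic matrices and bound the change in the stationary distribution. The bound in~\cite{benvenuti} is in total variation, which is a stronger criterion than ours, and it grows with the norm of the fundamental matrix of the chain. Private policy evaluation and reinforcement learning~\cite{balle,vietri} protect trajectories, which is a different problem from protecting a given policy. We are not aware of an earlier horizon-free guarantee or a matching lower bound for policy release.

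Several of our tools have precedents. The occupancy measure of a randomized policy is known to split into those of deterministic policies~\cite{feinberg}. We use a particular splitting whose weights are stable under relative changes of the policy. It comes from Cramer's rule, which also underlies the analysis in~\cite{muller}, and its stability is in the spirit of the entrywise perturbation theory of~\cite{ocinneide}. The independence property of the urn is an analogue of Burke's theorem for queues~\cite{burke}. We use the bounded-range argument of~\cite{cesar} for privacy accounting, and we adapt the sparse input smoothing of Zou~\cite{zou} to obtain pure privacy. Our hard instance is a finite version of Sinai's walk~\cite{sinai}.

\section{Preliminaries}
\subsection{Notation}
We write $[n]:=\{1,\dots,n\}$, $\Delta_n$ for the unit simplex in $\mathbb R^n$, $e_i$ for a standard basis vector, and $\ip{\cdot}{\cdot}$ for the standard inner product. Norms, inner products and logarithms of matrices are taken entrywise. The letter $c$ denotes a positive absolute constant whose value may change, and $\Theta(\cdot)$ hides only absolute constants. Running times count real arithmetic operations and elementary random draws.

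\subsection{Markov Decision Processes}
An MDP has $m$ states, actions $[n]$, transition probabilities $P(s'\mid s,a)$, an initial distribution $\mu$, and a discount factor $\gamma\in(0,1)$. Its effective horizon is $H:=1/(1-\gamma)$. A \emph{policy} is an $m\times n$ matrix $\pi$ with rows $\pi_s\in\Delta_n$, and $P_\pi$ is the transition matrix it induces on the states. A deterministic policy $f$ is a policy with entries in $\{0,1\}$, and $f(s)$ is its action at $s$. The occupancy measure of $\pi$ is given by
\begin{align*}
d_\pi(s)&:=(1-\gamma)\,\mu^T(I-\gamma P_\pi)^{-1}e_s,\\
d_\pi(s,a)&:=d_\pi(s)\pi_s(a).
\end{align*}
For a reward function $r$ with values in $[0,1]$, the expected total discounted reward is $H\cdot J(\pi)$, where
\[
J(\pi):=\sum_{s,a}d_\pi(s,a)r(s,a)\in[0,1].
\]
We use the following standard fact~\cite[Sec.~6.9]{puterman}. If $y$ is a convex combination of occupancy measures, then $y=d_{\tilde\pi}$ for the policy $\tilde\pi_s(a):=y(s,a)/\sum_{a'}y(s,a')$, where a row with zero denominator is taken to be uniform. We call $\tilde\pi$ \emph{the policy of} $y$.

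\subsection{Differential Privacy}
Fix $\eta,b>0$ and set $\beta:=b/\eta$. The sensitive input belongs to the set of \emph{bordered policies}
\[
\Pi_\eta:=\{\pi\mid \pi_s(a)\ge\eta\text{ for all }s,a\}.
\]
As in~\cite{benvenuti}, the border applies to every entry, whereas~\cite{source} imposes it on a chosen set of protected entries.

\begin{definition}
Policies $\pi,\pi'\in\Pi_\eta$ are \emph{adjacent} if $\|\pi-\pi'\|_1\le b$.
\end{definition}

This includes the adjacency of~\cite{source} applied at one state, in which two entries of a row change. Our lower bounds use only changes of that kind. Since rows sum to one, adjacent policies satisfy $\|\pi-\pi'\|_\infty\le b/2$. They also satisfy
\begin{equation}\label{eq:adj}
\|\pi-\pi'\|_2^2\le b^2/2,\qquad \|\log\pi-\log\pi'\|_1\le\beta .
\end{equation}

For equivalent distributions $Q,Q'$, let $\psi(t):=\log\E_{Q'}[(dQ/dQ')^t]$. The R\'enyi divergence of order $\alpha>1$ is $R_\alpha(Q\|Q'):=\psi(\alpha)/(\alpha-1)$.

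\begin{definition}
For a mechanism $\M$, let $R_\alpha(\M)$ be the supremum of the R\'enyi divergence between its output distributions on adjacent inputs. The mechanism is \emph{$\rho$-concentrated differentially private} ($\rho$-zCDP)~\cite{bun} if $R_\alpha(\M)\le\alpha\rho$ for all $\alpha>1$. It is \emph{$(\epsilon,\delta)$-differentially private} if $\Pb[\M(\pi)\in E]\le e^\epsilon\Pb[\M(\pi')\in E]+\delta$ for all events $E$ and all adjacent $\pi,\pi'$. The case $\delta=0$ is called \emph{pure}.
\end{definition}

R\'enyi divergences add over independent draws and do not increase under post-processing. Moreover, $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-differential privacy~\cite{bun}. We will also use that
\begin{equation}\label{eq:psi}
\psi''\le2\rho\ \text{ on }[0,\alpha]\quad\Longrightarrow\quad R_\alpha(Q\|Q')\le\alpha\rho .
\end{equation}
Indeed, $\psi(t)-\rho t(t-1)$ is then concave and vanishes at $0$ and $1$, so it is nonpositive at $\alpha$.

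\subsection{Dirichlet Mechanism}
The Dirichlet mechanism $\M_D^{(k)}$ with parameter $k>0$ replaces each row $\pi_s$ by an independent draw from $\mathrm{Dir}(k\pi_s)$. The output entry in position $(s,a)$ has mean $\pi_s(a)$ and variance $\pi_s(a)(1-\pi_s(a))/(k+1)$~\cite{source}. We call a mechanism \emph{model-free} if its output distribution does not depend on $P$. The Dirichlet mechanism is model-free, and so is adding Laplace or Gaussian noise and projecting onto the simplex.

\section{Urn Mechanism for Differential Privacy under Known Dynamics}\label{sec:urn}
In this section and the next, $P$, $\mu$ and $\gamma$ are public. We first show how to draw a deterministic policy without biasing any reward. We then define the mechanism, bound its privacy level, and bound its error.

\subsection{Splitting a Policy}
Let $D(\pi):=\det(I-\gamma P_\pi)$. This is positive because $I-tP_\pi$ is invertible for all $t\in[0,\gamma]$. For a deterministic policy $f$, define
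\begin{equation}\label{eq:w}
\pi[f]:=\prod_s\pi_s(f(s)),\qquad w_\pi(f):=\frac{\pi[f]\,D(f)}{D(\pi)} .
\end{equation}

\begin{lemma}\label{lem:split}
The functions $D(\pi)$ and $D(\pi)d_\pi(s,a)$ are affine in each row of $\pi$. The function $C_s(\pi):=D(\pi)d_\pi(s)$ is affine in each row and does not depend on row $s$. For every policy $\pi$, $w_\pi$ is a probability distribution and $\sum_fw_\pi(f)d_f=d_\pi$.
\end{lemma}
\begin{proof}
Each row of $I-\gamma P_\pi$ is an affine function of the corresponding row of $\pi$, so $D$ is affine in each row. By Cramer's rule, $C_s(\pi)$ is the determinant of $I-\gamma P_\pi$ with row $s$ replaced by $(1-\gamma)\mu^T$. This gives the claims for $C_s$ and for $D(\pi)d_\pi(s,a)=C_s(\pi)\pi_s(a)$. Any function $F$ that is affine in each row satisfies $F(\pi)=\sum_f\pi[f]F(f)$. Applying this to $D(\pi)$ and $D(\pi)d_\pi(s,a)$ completes the proof.
\end{proof}

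Let $\pi^{s\gets x}$ denote $\pi$ with row $s$ replaced by $x\in\Delta_n$. The next lemma describes the effect of such a replacement.

\begin{lemma}\label{lem:row}
Fix a policy $\pi$ and a state $s$, and let
\[
h_a:=\frac{D(\pi^{s\gets e_a})}{D(\pi)},\qquad g_a:=h_a\big(J(\pi^{s\gets e_a})-J(\pi)\big).
\]
Then $|g_a|\le h_a$, $\ip{\pi_s}{h}=1$, $\ip{\pi_s}{g}=0$, and for all $x\in\Delta_n$,
\[
\frac{D(\pi^{s\gets x})}{D(\pi)}=\ip xh,\qquad J(\pi^{s\gets x})-J(\pi)=\frac{\ip xg}{\ip xh}.
\]
Furthermore, one can sample from $w_\pi$ in time $O(m^2(m+n))$.
\end{lemma}
\begin{proof}
The identities hold because $D$ and $DJ$ are affine in row $s$, and the inequality holds because $J\in[0,1]$.

To sample, visit the states in order. At state $s$, compute $h$ for the current policy, draw $a$ with probability $\pi_s(a)h_a$, and replace row $s$ by $e_a$. The product of these probabilities telescopes to $w_\pi(f)$. Expansion along row $s$ gives
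\[
h_a=(e_s-\gamma P(\cdot\mid s,a))^T(I-\gamma P_\pi)^{-1}e_s .
\]
The inverse is formed once, in time $O(m^2(m+n))$. Each state then costs $O(mn)$ for $h$ and $O(m^2)$ for a rank-one update of the inverse.
\end{proof}

\subsection{Defining the Mechanism}
Let $Q_{k,\pi}$ be the distribution of an $m\times n$ count matrix whose rows are independent, with row $s$ counting $k$ independent draws from $\pi_s$. We regard row $s$ as an urn of actions kept at state $s$.

\begin{definition}\label{def:urn}
Let $k\ge0$ and $N\ge1$ be integers. On input $\pi$, the \emph{urn mechanism} $\M_U^{(k,N)}$ draws $A_0\sim Q_{k,\pi}$ and performs the following steps for $j=1,\dots,N$, using fresh randomness for each draw.
\begin{enumerate}
\item Draw $f_j\sim w_\pi$ and add its actions to the urns: $U_j:=A_{j-1}+f_j$.
\item Read off the policy $\hat\pi^j:=U_j/(k+1)$.
\item Draw $f_j'\sim w_{\hat\pi^j}$ and remove its actions from the urns: $A_j:=U_j-f_j'$.
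\end{enumerate}
The output $\tilde\pi$ is the policy of $\frac1N\sum_{j=1}^Nd_{\hat\pi^j}$.
\end{definition}

Step 3 is well defined because, by~\eqref{eq:w}, $f'_j$ uses only actions that are present in the urns. For $k=0$ we have $\hat\pi^j=f_j$, and the mechanism averages the occupancy measures of $N$ independent deterministic policies. This already preserves rewards, but the result need not resemble $\pi$ at individual states. With large $k$, each $\hat\pi^j$ resembles $\pi$, but these policies are strongly dependent. The removal rule in Step 3 is chosen so that their reward errors nevertheless cancel.

\subsection{Computing the Privacy Level}
\begin{lemma}\label{lem:priv}
On $\Pi_\eta$, the mechanism $\M_U^{(k,N)}$ is $(k+N)\beta^2/8$-zCDP and $((k+N)\beta,0)$-differentially private. For $1<\alpha\le1+\eta/b$, it also satisfies
\begin{equation}\label{eq:urnrenyi}
R_\alpha(\M_U^{(k,N)})\le\alpha\left(\frac{kb^2}{2\eta}+\frac{Nb^2}{8\eta^2}\right).
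\end{equation}
\end{lemma}
\begin{proof}
The matrix $A_0$ is a sum of $k$ independent deterministic policies, each with distribution $f\mapsto\pi[f]$. The output is a post-processing of these $k$ draws and of $f_1,\dots,f_N$. For either type of draw, the log-likelihood ratio between adjacent inputs is
\[
\ip{f}{\log\pi-\log\pi'}+\text{constant},
\]
because the factor $D(f)$ cancels. By~\eqref{eq:adj}, it ranges over an interval of length at most $\beta$. This interval contains $0$, which gives the pure bound. Next, $\psi''(t)$ is the variance of the log-likelihood ratio under a tilted distribution, so $\psi''\le\beta^2/4$. The zCDP bound follows from~\eqref{eq:psi}.

For~\eqref{eq:urnrenyi}, let $p=\pi_s$ and $q=\pi'_s$. Taylor's theorem for $x^\alpha$ at $x=1$ bounds $\sum_aq_a(p_a/q_a)^\alpha-1$ by
\[
\frac{\alpha(\alpha-1)}2\sum_a(p_a-q_a)^2\max\left\{\frac1{q_a},\frac{(p_a/q_a)^{\alpha-1}}{p_a}\right\}.
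\]
The maximum is at most $2/\eta$, since $(1+\beta/2)^{1/\beta}<2$. We take logarithms, sum over the states and apply~\eqref{eq:adj}. Each of the $k$ initial draws then contributes at most $\alpha b^2/(2\eta)$ to the divergence.
\end{proof}

\subsection{Computing the Error}
The key fact is that the policies leaving the urns have the same joint distribution as those entering them.

\begin{lemma}\label{lem:burke}
The policies $f_1',\dots,f_N'$ are independent, each with distribution $w_\pi$. Moreover, for every $j$ and with $\hat u:=u/(k+1)$,
\begin{equation}\label{eq:lawU}
\Pb[U_j=u]=Q_{k+1,\pi}(u)\,\frac{D(\hat u)}{D(\pi)} .
\end{equation}
\end{lemma}
\begin{proof}
Let $A\sim Q_{k,\pi}$ and $f\sim w_\pi$ be independent, and let $U:=A+f$. Comparing multinomial coefficients row by row gives
\[
Q_{k,\pi}(u-f)\,\pi[f]=Q_{k+1,\pi}(u)\,\hat u[f],
\]
where both sides vanish if $u-f$ has a negative entry. The probability of the pair $(u,f)$ is therefore
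\[
Q_{k,\pi}(u-f)\,w_\pi(f)=Q_{k+1,\pi}(u)\frac{D(\hat u)}{D(\pi)}\cdot w_{\hat u}(f).
\]
Thus $U$ has the distribution in~\eqref{eq:lawU}, and the conditional distribution of $f$ given $U=u$ is $w_{\hat u}$. If $f'$ is a fresh draw from this conditional distribution, then $(U-f',f')$ has the same distribution as $(A,f)$. In particular, its two components are independent.

Now suppose that $f'_1,\dots,f'_{j-1},A_{j-1}$ are independent with distributions $w_\pi,\dots,w_\pi,Q_{k,\pi}$, which is true for $j=1$. The pair $(A_j,f_j')$ is computed from $A_{j-1}$ and fresh randomness, so it is independent of $f'_1,\dots,f'_{j-1}$. By the previous paragraph, its distribution is $Q_{k,\pi}\otimes w_\pi$. Induction on $j$ completes the proof.
\end{proof}

We can now state the main theorem.

\begin{theorem}\label{thm:urn}
Fix an MDP with public $P,\mu,\gamma$. On $\Pi_\eta$, the urn mechanism is $\rho$-zCDP with
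\[
\rho=\frac{(k+N)\,b^2}{8\eta^2},
\]
and it runs in time $O(kmn+Nm^2(m+n))$. Its output $\tilde\pi$ has the following properties.
\begin{enumerate}
\item $\E[d_{\tilde\pi}]=d_\pi$.
\item For every fixed reward function with values in $[0,1]$ and every $t>0$,
\begin{gather*}
\E[J(\tilde\pi)]=J(\pi),\qquad \Var[J(\tilde\pi)]\le1/N,\\
\Pb\big[|J(\tilde\pi)-J(\pi)|\ge t\big]\le2e^{-Nt^2/2}.
\end{gather*}
\item For every state $s$ with $d_\pi(s)>0$ and every action $a$,
\[
\E\!\left[\frac{d_{\tilde\pi}(s)}{d_\pi(s)}\big(\tilde\pi_s(a)-\pi_s(a)\big)^2\right]\!\le\frac{\pi_s(a)(1-\pi_s(a))}{k+1}.
\]
\end{enumerate}
In particular, for a target level $\rho\ge b^2/\eta^2$, the choice $k=N=\lfloor4\eta^2\rho/b^2\rfloor$ gives $\Var[J(\tilde\pi)]\le b^2/(2\eta^2\rho)$.
\end{theorem}
\begin{proof}
Privacy is Lemma~\ref{lem:priv}, and the running time follows from Lemma~\ref{lem:row}. Since $J(\tilde\pi)=\frac1N\sum_jJ(\hat\pi^j)$, we can write $J(\tilde\pi)-J(\pi)=B-M$, where
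\begin{align*}
B&:=\frac1N\sum_{j=1}^N\big(J(f_j')-J(\pi)\big),\\
M&:=\frac1N\sum_{j=1}^N\big(J(f_j')-J(\hat\pi^j)\big).
\end{align*}
By Lemmas~\ref{lem:split} and~\ref{lem:burke}, the terms of $B$ are independent and centered. By Lemma~\ref{lem:split} applied to $\hat\pi^j$, the $j$th term of $M$ is centered given everything drawn before $f_j'$. In both sums each term lies, conditionally, in an interval of length one.

Hence $B$ and $M$ have mean zero and variance at most $1/(4N)$, and $B-M$ has mean zero and variance at most $1/N$. Hoeffding's lemma and the Cauchy--Schwarz inequality give
\[
\E[e^{z(B-M)}]\le\big(\E[e^{2zB}]\,\E[e^{-2zM}]\big)^{1/2}\le e^{z^2/(2N)}
\]
for all real $z$, which yields the tail bound. This proves Property~2. Taking indicator rewards gives Property~1.

For Property 3, let $\phi(x):=(x_a-\pi_s(a))^2$. By~\eqref{eq:lawU},
\[
\E[d_{\hat\pi^j}(s)\phi(\hat\pi^j_s)]=\frac{1}{D(\pi)}\sum_uQ_{k+1,\pi}(u)\,C_s(\hat u)\,\phi(\hat u_s).
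\]
Under $Q_{k+1,\pi}$ the rows of $\hat u$ are independent and $\hat u$ has mean $\pi$. The function $C_s$ does not depend on row $s$ and is affine in each other row. The right-hand side therefore equals $d_\pi(s)\pi_s(a)(1-\pi_s(a))/(k+1)$. Finally, $\tilde\pi_s$ is the average of the rows $\hat\pi^j_s$ with weights proportional to $d_{\hat\pi^j}(s)$. Jensen's inequality gives $d_{\tilde\pi}(s)\phi(\tilde\pi_s)\le\frac1N\sum_jd_{\hat\pi^j}(s)\phi(\hat\pi^j_s)$, and taking expectations completes the proof.
\end{proof}

\begin{remark}
The weight $d_{\tilde\pi}(s)/d_\pi(s)$ in Property~3 has mean one, and under this weight $\tilde\pi_s(a)$ has mean $\pi_s(a)$. Weighting amounts to conditioning on the agent being at $s$ at a geometric random time. The list $\hat\pi^1,\dots,\hat\pi^N$ does not depend on $\mu$ and can be published at the same privacy level, so one release serves every initial distribution. By a union bound, $K\ge2$ fixed objectives or constraints are preserved simultaneously with expected error $O(\sqrt{\log(K)/N})$.
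\end{remark}

\begin{remark}
As an example of the average queries of~\cite{source}, let $\pi$ be the average of $1000$ policies in $\Pi_{0.2}$, one of which may change by up to $1$ in the 1-norm. Then $b=10^{-3}$. Taking $k=N=5000$ gives $\rho=1/32$, and hence $(1.24,10^{-5})$-differential privacy. The normalized reward has standard deviation below $0.015$ in every MDP.
\end{remark}

\begin{remark}
A stochastic matrix with public support is a policy in the MDP whose actions select the next state. The proof above is unchanged if the number of actions varies with the state. Theorem~\ref{thm:urn} thus applies to Markov chains whose nonzero entries are at least $\eta$, with no dependence on a mixing time. In that case $d_\pi$ is the personalized PageRank vector.
\end{remark}

\section{Extension to Pure Differential Privacy}
In this section we take $k=0$ and consider only the reward guarantee. The output then has variance at most $1/(4N)$, because its reward is an average of $N$ independent terms in $[0,1]$. The pure bound in Lemma~\ref{lem:priv} allows only $N\le\epsilon/\beta$. We raise this to nearly $(\epsilon/\beta)^2$ by first perturbing the input at a sparse set of entries. The idea of combining sparse input noise with a one-sided curvature bound is due to Zou~\cite{zou}. We use lattice noise and reweight it so that it creates no bias.

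For $\theta\in\mathbb R^{m\times n}$, let $Z(\theta):=\sum_fe^{\ip\theta f}D(f)$. Set $L:=2\log(56m)$, assume that $N\ge8L$, and let $\kappa:=\sqrt{8L/N}\le1$. Let $\nu(u)\propto e^{-L\|u\|_1}$ on $\mathbb Z^{m\times n}$, and let $\chi:=\E_\nu[e^{\kappa u_{s,a}}]$, which is the same for all entries. On input $\pi$, with $\theta=\log\pi$, the \emph{smoothed mechanism} draws $u$ with probability
\begin{equation}\label{eq:tilt}
\nu(u)\,\frac{Z(\theta+\kappa u)}{\chi^mZ(\theta)} .
\end{equation}
It then forms the policy $X$ with $X_s(a)\propto\pi_s(a)e^{\kappa u_{s,a}}$ and outputs $\M_U^{(0,N)}(X)$. To sample from~\eqref{eq:tilt}, draw $f\sim w_\pi$ and then draw $u$ with probability $\nu(u)e^{\kappa\ip uf}/\chi^m$. Given $f$, the entries of $u$ are independent two-sided geometric variables.

\begin{lemma}\label{lem:purepriv}
The smoothed mechanism is $(\beta\sqrt{2NL},0)$-differentially private on $\Pi_\eta$.
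\end{lemma}
\begin{proof}
Fix a sequence $f_1,\dots,f_N$. The probability that $\M_U^{(0,N)}(X)$ draws it is $W(\theta)/(\chi^mZ(\theta))$, where
\[
W(\theta):=\sum_u\nu(u)\,Z(\theta+\kappa u)^{1-N}\prod_{j=1}^Ne^{\ip{\theta+\kappa u}{f_j}}D(f_j).
\]
This is finite for every $\theta\in\mathbb R^{m\times n}$. Let $v$ be a coordinate direction. Along $v$, the first two derivatives of $\log Z$ are the mean and variance of a $\{0,1\}$-valued variable, so they lie in $[0,1]$ and $[0,1/4]$. A sum of log-convex functions is log-convex, and hence
\[
t\mapsto\log W(\theta+tv)+Nt^2/8
\]
is convex. Shifting the summation index gives $W(\theta\pm\kappa v)\le e^LW(\theta)$. By convexity, both one-sided derivatives of $\log W$ along $v$ have absolute value at most
\[
L/\kappa+N\kappa/8=\sqrt{NL/2}.
\]
The log-probability of the sequence is therefore Lipschitz in $\theta$ for the 1-norm, with constant $1+\sqrt{NL/2}\le\sqrt{2NL}$. The claim follows from~\eqref{eq:adj} and post-processing.
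\end{proof}

\begin{lemma}\label{lem:purevar}
For every reward function with values in $[0,1]$, we have $\E[J(X)]=J(\pi)$ and $\Var[J(X)]\le1/(4N)$.
\end{lemma}
The proof is given in the Appendix.

\begin{theorem}\label{thm:pure}
Fix an MDP with public $P,\mu,\gamma$, and let $\epsilon\ge b/\eta$. There is an $(\epsilon,0)$-differentially private mechanism on $\Pi_\eta$, with running time polynomial in $m$, $n$ and $\epsilon\eta/b$, whose output satisfies $\E[d_{\tilde\pi}]=d_\pi$. For every fixed reward function with values in $[0,1]$,
\[
\Var[J(\tilde\pi)]\le\min\left\{\frac{b}{2\eta\epsilon},\ \frac{6\,b^2\log(56m)}{\eta^2\epsilon^2}\right\}.
\]
\end{theorem}
\begin{proof}
The two terms are $\beta/(2\epsilon)$ and $3L\beta^2/\epsilon^2$. If $\epsilon/\beta\le6L$, the first is the smaller. We then use $\M_U^{(0,N)}$ with $N=\lfloor\epsilon/\beta\rfloor$. It is private by Lemma~\ref{lem:priv} and has variance at most $1/(4N)\le\beta/(2\epsilon)$.

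Otherwise we use the smoothed mechanism with $N=\lfloor\epsilon^2/(2L\beta^2)\rfloor\ge\epsilon^2/(4L\beta^2)\ge9L$. It is private by Lemma~\ref{lem:purepriv}. Given $X$, the reward of its output has mean $J(X)$ and variance at most $1/(4N)$. By Lemma~\ref{lem:purevar}, it is unbiased for every reward and has variance at most $1/(2N)\le2L\beta^2/\epsilon^2$.
\end{proof}

\section{Accuracy Analysis of Model-Free Mechanisms}
We now determine the accuracy of the Dirichlet mechanism and prove lower bounds. The relevant measure of size is
\[
\Lambda:=\min\{m,\sqrt{\eta H}\}.
\]

\subsection{Upper Bound for the Dirichlet Mechanism}
With $g$ as in Lemma~\ref{lem:row}, define the \emph{influence} of state $s$ by $\sigma_s(\pi):=(\sum_a\pi_s(a)g_a^2)^{1/2}$. The fourth root arises because each influence is bounded while their sum grows only as $\sqrt H$.

\begin{lemma}\label{lem:infl}
Every policy satisfies $\sum_s\sigma_s(\pi)\le\sqrt H/2$. If all entries of row $s$ are at least $\eta$, then $\sigma_s(\pi)^2\le\sum_a\pi_s(a)h_a^2\le1/\eta$.
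\end{lemma}
\begin{proof}
The second claim follows from $|g_a|\le h_a$ and $\ip{\pi_s}h=1$, which forces $h_a\le1/\eta$.

For the first, let $u_s(a):=g_a/\sigma_s(\pi)$ with $g$ computed at state $s$, and let $u_s:=0$ if $\sigma_s(\pi)=0$. Under $\pi_s$, the function $u_s$ has mean zero and variance at most one. For small $|z|$, the entries $\pi_s(a)(1+zu_s(a))$ define a policy $\pi^z$. By Lemma~\ref{lem:row}, the derivative of $J(\pi^z)$ at $z=0$ is $\sum_s\sigma_s(\pi)$.

Let $(s_t,a_t)_{t\ge0}$ be a trajectory of $\pi$, and let $T$ be independent of it with $\Pb[T=t]=(1-\gamma)\gamma^t$. Then
\[
J(\pi^z)-\tfrac12=\E\Big[\big(r(s_T,a_T)-\tfrac12\big)\prod_{t\le T}\big(1+zu_{s_t}(a_t)\big)\Big].
\]
The geometric tail of $T$ permits differentiation at $z=0$. The derivative is at most $\frac12\E|\sum_{t\le T}u_{s_t}(a_t)|$. The terms of this sum are martingale differences, so its second moment is at most $\E[T+1]=H$.
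\end{proof}

\begin{lemma}\label{lem:dirrow}
Let $k\eta\ge400$, and let $\pi$ be a policy whose row $s$ has entries at least $\eta$. Let $x\sim\mathrm{Dir}(k\pi_s)$, $Y:=J(\pi^{s\gets x})-J(\pi)$ and $\sigma:=\sigma_s(\pi)$. Then
\[
\E[Y^2]\le\frac{2\sigma^2}k,\quad|\E[Y]|\le\frac{\sqrt2\,\sigma}{k\sqrt\eta},\quad\E[\sigma_s(\pi^{s\gets x})]\ge\frac\sigma{16}.
\]
\end{lemma}
The proof is given in the Appendix.

\begin{theorem}\label{thm:dir}
Let $\eta H\ge1$ and $k>0$. For every MDP, every reward function with values in $[0,1]$ and every $\pi\in\Pi_\eta$,
\[
\E\big[(J(\M_D^{(k)}(\pi))-J(\pi))^2\big]\le\frac{400\,\Lambda}{k\eta}.
\]
\end{theorem}
\begin{proof}
Since $\Lambda\ge1$, we may assume that $k\eta\ge400$. For $t\in[0,1]$, form $X^t$ from $\pi$ by replacing each row, independently with probability $t$, by its Dirichlet draw. Let $\varphi(t):=\E[(J(X^t)-J(\pi))^2]$. Then $\varphi(0)=0$, and we must bound $\varphi(1)$.

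Let $X^{t,s}$ be $X^t$ with row $s$ reset to $\pi_s$. Let $Y_s$ be the change in $J$ when row $s$ of $X^{t,s}$ is replaced by a fresh Dirichlet draw. The expectation defining $\varphi$ is affine in the replacement probability of each row, so
\[
\varphi'(t)=\sum_s\E\big[2(J(X^{t,s})-J(\pi))Y_s+Y_s^2\big].
\]
We condition on $X^{t,s}$ and apply Lemma~\ref{lem:dirrow}. Since $\sigma_s(X^{t,s})\le\eta^{-1/2}$ and $2\sqrt2+2<5$, we obtain
\[
\varphi'(t)\le\frac5{k\sqrt\eta}\sum_s\E[\sigma_s(X^{t,s})].
\]
The sum is at most $m/\sqrt\eta$. The last inequality in Lemma~\ref{lem:dirrow} gives $\E[\sigma_s(X^{t,s})]\le16\,\E[\sigma_s(X^t)]$, so by Lemma~\ref{lem:infl} the sum is also at most $8\sqrt H$. Thus $\varphi'\le40\Lambda/(k\eta)$ on $[0,1]$.
\end{proof}

\subsection{Lower Bounds}
\begin{assumption}\label{ass}
We have $m\ge3$, $n\ge3$ and $1/H\le\eta\le1/(2n)$.
\end{assumption}

Let $\ell$ be an even integer with $2\le\ell\le m-1$, and let $0<\zeta\le1/(15\sqrt\ell)$. We use states $0,\dots,\ell$ and make all other states unreachable. The process starts at $\ell/2$, and the states $0$ and $\ell$ are absorbing. The reward is $1$ at state $\ell$ and $0$ elsewhere.

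The dynamics are indexed by $z\in\{\pm1\}^{\ell-1}$. At an interior state $s$, action $1$ moves to $s+z_s$, action $2$ moves to $s-z_s$, and the other actions stay at $s$. The inputs are indexed by $x\in\{\pm1\}^{\ell-1}$. At an interior state, set
\[
\pi^x_s(1):=2\eta(1+\zeta x_s),\qquad\pi^x_s(2):=2\eta(1-\zeta x_s),
\]
and spread the remaining mass equally over the other actions. All other rows are uniform. Assumption~\ref{ass} gives $(n+2)\eta\le1$, so $\pi^x\in\Pi_\eta$.

Let $J_z$ be the normalized reward under dynamics $z$. The chain induced by $\pi^x$ depends only on the entrywise product $x\circ z$, so $J_z(\pi^x)=F(x\circ z)$ for some function $F$. Let $\hat F_s:=\E[y_sF(y)]$, where $y$ is uniform on $\{\pm1\}^{\ell-1}$.

\begin{lemma}\label{lem:sinai}
Let Assumption~\ref{ass} hold. If $\ell=2$ or $\ell^2\le\eta H/128$, then $\sum_s\hat F_s^2\ge c\,\ell\zeta^2$.
\end{lemma}
The proof is given in the Appendix.

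\begin{theorem}\label{thm:lower}
Let Assumption~\ref{ass} hold, and let $0<\tau\le1/2$. Consider mechanisms from $\Pi_\eta$ to policies whose output distributions on adjacent inputs are within total variation distance $\tau$.
\begin{enumerate}
\item There are an MDP and a reward function for which every such mechanism, even one that depends on both, has an input with
\[
\E[(J(\tilde\pi)-J(\pi))^2]\ge c\min\{1,\beta^2/\tau^2\}.
\]
\item For every such mechanism that is model-free, there are an MDP, a reward function and an input with
\[
\E[(J(\tilde\pi)-J(\pi))^2]\ge c\min\{1,\Lambda\beta^2/\tau^2\}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Set $\zeta:=\min\{\beta/(32\tau),1/(15\sqrt\ell)\}$. Flipping $x_s$ moves $\pi^x$ by $8\eta\zeta\le b/(4\tau)\le b\lfloor1/(2\tau)\rfloor$ in the 1-norm. The two policies are thus joined by $\lfloor1/(2\tau)\rfloor$ adjacent steps, and their output distributions $Q_+,Q_-$ are within total variation distance $1/2$. Let $x$ be uniform. For every real statistic $V$ of the output and every real $a$, we claim that
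\begin{equation}\label{eq:twopoint}
\E[(V(\tilde\pi)-ax_s)^2]\ge a^2/2 .
\end{equation}
To see this, fix the other entries of $x$. Then integrate the inequality $\frac12[(V-a)^2+(V+a)^2]\ge a^2$ against the measure $\min\{Q_+,Q_-\}$, whose mass is at least $1/2$.

For the first part, take $\ell=2$ and $z=1$. Then $J(\pi^x)$ is a constant plus $\hat F_1x_1$, and the claim follows from~\eqref{eq:twopoint} and Lemma~\ref{lem:sinai}.

For the second part, take $\ell=2$ if $\eta H<512$. Otherwise, let $\ell$ be the largest even integer not exceeding $\min\{m-1,\sqrt{\eta H/128}\}$. In both cases $\ell\ge c\Lambda$. Let $z$ be uniform and independent of $x$. Since the mechanism is model-free, $z$ is independent of $(x,\tilde\pi)$. For a policy $\pi'$, define $V_s(\pi'):=\E_z[z_sJ_z(\pi')]$. We have $\E_z[z_sF(x\circ z)]=\hat F_sx_s$, so Bessel's inequality gives
\[
\E_z\big[(J_z(\tilde\pi)-F(x\circ z))^2\big]\ge\sum_s\big(V_s(\tilde\pi)-\hat F_sx_s\big)^2 .
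\]
By~\eqref{eq:twopoint} and Lemma~\ref{lem:sinai}, the expectation of the right-hand side is at least a constant multiple of $\ell\zeta^2$, and $\ell\zeta^2\ge c\min\{1,\Lambda\beta^2/\tau^2\}$. Some pair $(x,z)$ has an error at least as large as this average.
\end{proof}

An $(\epsilon,\delta)$-differentially private mechanism satisfies the hypothesis with $\tau=\epsilon/2+\delta$ when this is at most $1/2$. Thus, under Assumption~\ref{ass} and for $\beta\le\epsilon\le1$, the variance in Theorem~\ref{thm:pure} is optimal up to a factor $O(\log m)$.

To compare the two mechanisms, we need the R\'enyi privacy of the Dirichlet mechanism; see also~\cite{ponnoprat}. For adjacent inputs, its function $\psi$ satisfies
\[
\psi''(t)=k^2\sum_{s,a}(\pi_s(a)-\pi'_s(a))^2\,\psi_1\big(k\pi^{(t)}_s(a)\big).
\]
Here $\pi^{(t)}:=\pi'+t(\pi-\pi')$, and $\psi_1(x)\le1/x+1/x^2$ is the trigamma function. For $0\le t\le1+\eta/b$, all entries of $\pi^{(t)}$ are at least $\eta/2$. By~\eqref{eq:adj} and~\eqref{eq:psi},
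\begin{equation}\label{eq:dirrenyi}
R_\alpha(\M_D^{(k)})\le\alpha\left(\frac{kb^2}{2\eta}+\frac{b^2}{\eta^2}\right),\quad1<\alpha\le1+\frac\eta b .
\end{equation}

In the following corollary, the \emph{risk} of a mechanism is the supremum of $\E[(J(\tilde\pi)-J(\pi))^2]$ over $P$, $\mu$, $r$ and $\pi\in\Pi_\eta$, with $m$, $n$ and $\gamma$ fixed.

\begin{corollary}\label{cor}
Let Assumption~\ref{ass} hold.
\begin{enumerate}
\item For every $k>0$, the risk of $\M_D^{(k)}$ is $\Theta(\min\{1,\Lambda/(k\eta)\})$.
\item Let $2\beta^2\le\rho\le1/4$, and consider mechanisms with $R_2(\M)\le2\rho$. The optimal risk is $\Theta(\beta^2/\rho)$, and a $\rho$-zCDP urn mechanism attains this order. The optimal model-free risk is $\Theta(\min\{1,\Lambda\beta^2/\rho\})$, and the Dirichlet mechanism attains this order.
\end{enumerate}
\end{corollary}
\begin{proof}
For the first part, the upper bound is Theorem~\ref{thm:dir}. Letting $\alpha\to1$ in~\eqref{eq:dirrenyi} and using Pinsker's inequality, we may take $\tau^2=\beta^2(1+k\eta/2)/2$. The risk does not depend on $b$, so we choose $b$ small enough that $\tau\le1/2$. Theorem~\ref{thm:lower} gives the lower bound $c\min\{1,2\Lambda/(1+k\eta/2)\}$. Since $\Lambda\ge1$, this is at least $c\min\{1,\Lambda/(k\eta)\}$.

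For the second part, Pinsker's inequality allows $\tau=\sqrt\rho$, and Theorem~\ref{thm:lower} gives both lower bounds. The first upper bound is Theorem~\ref{thm:urn}. For the second, take $k=\eta\rho/b^2$. Since $\beta<1$, \eqref{eq:dirrenyi} applies with $\alpha=2$ and gives $R_2(\M_D^{(k)})\le2\rho$. Theorem~\ref{thm:dir} then bounds the risk by $400\Lambda\beta^2/\rho$.
\end{proof}

\begin{remark}
Give the two mechanisms the same integer $k\ge1$, and let $N=\lceil k\eta\rceil$. The privacy bound~\eqref{eq:urnrenyi} is then at most $5/4$ times~\eqref{eq:dirrenyi}. The visit-weighted variance of each entry under the urn mechanism is at most the variance under the Dirichlet mechanism. The reward variance is at most $1/(k\eta)$, without the factor $\Lambda$.
\end{remark}

\section{Conclusion}
We studied the effect of privacy on the total reward of a bordered policy in a finite discounted MDP. When the dynamics are public, the urn mechanism preserves every fixed reward in expectation, with an error that depends on neither the horizon nor the size of the MDP. Under Assumption~\ref{ass}, mechanisms that ignore the dynamics pay a further factor of order $\min\{\sqrt m,(\eta H)^{1/4}\}$, and the Dirichlet mechanism pays no more than this in the sense of Corollary~\ref{cor}. The border cannot be dropped: taking $\eta=1/H$ in Theorem~\ref{thm:lower} gives an error of order at least $\min\{1,bH/\tau\}$ even with public dynamics.

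For pure differential privacy, our upper and lower bounds on the variance differ by a factor of at most $O(\log m)$. Whether this factor can be removed remains open.

\appendix
\subsection{Proof of Lemma~\ref{lem:purevar}}
Let $\xi_{s,a}:=e^{\kappa u_{s,a}}/\chi$. Under $\nu$ these variables are independent with mean one. Number the states $1,\dots,m$. Let $X^{(i)}$ have the first $i$ rows of $X$ and the remaining rows of $\pi$. The density of~\eqref{eq:tilt} with respect to $\nu$ is
\[
\frac1{D(\pi)}\sum_f\pi[f]D(f)\prod_s\xi_{s,f(s)} .
\]
We average this over the rows after $i$ and use that $D$ is affine in each row. The first $i$ rows then have density
\[
\frac{D(X^{(i)})}{D(\pi)}\prod_{s\le i}\ip{\pi_s}{\xi_s}.
\]

Let $h,g$ be the vectors of Lemma~\ref{lem:row} for the policy $X^{(i-1)}$ and the state $i$. Write $p:=\pi_i$ and $\xi_a:=\xi_{i,a}$. Given the earlier rows, row $i$ has density $S:=\sum_ap_ah_a\xi_a$ with respect to its distribution under $\nu$. Since $\ip pg=0$,
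\[
J(X^{(i)})-J(X^{(i-1)})=\frac1S\sum_ap_ag_a(\xi_a-1).
\]
The density cancels the denominator, so this increment has conditional mean zero. Hence $J(X^{(i)})$ is a martingale and $\E[J(X)]=J(\pi)$.

By the Cauchy--Schwarz inequality, the conditional second moment of the increment is
\[
\E_\nu\!\left[\frac{(\sum_ap_ag_a(\xi_a-1))^2}{S}\right]\le\sum_a\frac{p_ag_a^2}{h_a}\,\E_\nu\!\left[\frac{(\xi_a-1)^2}{\xi_a}\right].
\]
The last expectation equals $\chi^2-1$ by the symmetry of $\nu$. The sum $\sum_ap_ag_a^2/h_a$ is the variance of a $[0,1]$-valued variable under the weights $p_ah_a$, so it is at most $1/4$. Thus $\Var[J(X)]\le m(\chi^2-1)/4$.

For $\kappa\le1$ and $j\ge1$, we have $\cosh(\kappa j)-1\le\kappa^2e^j/2$. Since $e^{-L}\le56^{-2}$,
\[
\chi-1\le\kappa^2\sum_{j\ge1}e^{(1-L)j}\le3\kappa^2e^{-L},
\]
and therefore $\chi^2-1\le7\kappa^2e^{-L}=56Le^{-L}/N$. Finally, $56m=e^{L/2}$ and $Le^{-L/2}\le1$ give $\Var[J(X)]\le1/(4N)$. \qed

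\subsection{Proof of Lemma~\ref{lem:dirrow}}
Write $p:=\pi_s$. By Lemma~\ref{lem:row}, $Y=\ip xg/\ip xh$. If $\sigma=0$, then $g=0$ and all claims hold, so assume that $\sigma>0$. We use the bounds
\[
\Var\ip xv\le\frac1k\sum_ap_av_a^2,\qquad\sum_ap_ag_a^4\le\frac{\sigma^4}\eta .
\]
The first holds for all $v\in\mathbb R^n$ by the Dirichlet covariance formula. The second holds because $g_a^2\le\sigma^2/\eta$.

Write $x=\Gamma/\sum_a\Gamma_a$, where the $\Gamma_a$ are independent gamma variables with shapes $kp_a$ and unit scale. The sum $\sum_a\Gamma_a$ is independent of $x$ and has fourth moment at least $k^4$. The variable $\ip\Gamma g$ has mean zero, variance $k\sigma^2$, and fourth cumulant $6k\sum_ap_ag_a^4$. Hence
\[
\E[\ip xg^4]\le\Big(3+\frac6{k\eta}\Big)\frac{\sigma^4}{k^2}.
\]
Next, $\E[x_a^{-4}]=\prod_{i=1}^4\frac{k-i}{kp_a-i}\le1.05\,p_a^{-4}$ because $kp_a\ge400$. Jensen's inequality with the weights $p_ah_a$ gives
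\[
\E[\ip xh^{-4}]\le\sum_ap_ah_a\,\E[(p_a/x_a)^4]\le1.05 .
\]
The Cauchy--Schwarz inequality now yields $\E[Y^2]\le2\sigma^2/k$.

Since $\E[Y\ip xh]=\ip pg=0$, we have $\E[Y]=\E[Y(1-\ip xh)]$. By Lemma~\ref{lem:infl}, $\Var\ip xh\le1/(k\eta)$. Another application of Cauchy--Schwarz gives the second claim.

For the third, let $\|v\|_x^2:=\sum_ax_av_a^2$. The vector $g$ for the policy $\pi^{s\gets x}$ is $(g-Yh)/\ip xh$, so
\[
\sigma_s(\pi^{s\gets x})\ge\frac{\|g\|_x-|Y|\,\|h\|_x}{\ip xh}.
\]
Chebyshev's inequality gives $\Pb[\|g\|_x^2<\sigma^2/4]\le2/(k\eta)$ and $\Pb[\ip xh>2]\le1/(k\eta)$. Also $\E[|Y|\,\|h\|_x]\le\sigma\sqrt{2/(k\eta)}$, so Markov's inequality gives $\Pb[|Y|\,\|h\|_x>\sigma/4]\le4\sqrt{2/(k\eta)}$. For $k\eta\ge400$, these three probabilities sum to less than $1/2$. Outside the three events, $\sigma_s(\pi^{s\gets x})\ge\sigma/8$. \qed

\subsection{Proof of Lemma~\ref{lem:sinai}}
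At an interior state the chain moves with probability $4\eta$. The holding time is independent of the direction of the move, and its expected discount is
\[
\lambda:=\frac{4\eta\gamma}{1-\gamma+4\eta\gamma},\qquad1-\lambda\le\frac1{4\eta H}\le\frac14 .
\]
Consider the walk that steps right from $s$ with probability $p_s:=(1+\zeta y_s)/2$ and left with probability $q_s:=1-p_s$. Let $T$ be its absorption time, and let $v(s)$ be the expectation of $\lambda^T\mathbf 1\{\text{absorbed at }\ell\}$ when it starts at $s$. Then $F(y)=v(\ell/2)$. For $\ell=2$ this gives $\hat F_1=\lambda\zeta/2\ge3\zeta/8$, which proves the claim. From now on assume that $\ell^2\le\eta H/128$, so that $(1-\lambda)\ell^2\le1/512$.

Define the resistances $\omega_j:=\prod_{i=1}^jq_i/p_i$ for $0\le j<\ell$, the scale function $u(s):=\sum_{j<s}\omega_j$, and the increments $\delta_j:=v(j+1)-v(j)$. From $v(s)\le p_sv(s+1)+q_sv(s-1)$ we see that $\delta_j/\omega_j$ is nondecreasing in $j$. Since $\delta_0=v(1)\ge0$, all increments are nonnegative, and
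\begin{equation}\label{eq:incr}
v(s)\le u(s)\,\delta_s/\omega_s .
\end{equation}

Let $K$ be the transition matrix of the walk restricted to the interior states, and let $G:=(I-\lambda K)^{-1}$. Fix an interior state $s$. Use the superscripts $\pm$ for the two vectors $y^\pm$ that have $y_s=\pm1$ and agree elsewhere. Subtracting the equations for $v^+$ and $v^-$ gives
\begin{equation}\label{eq:diff}
F(y^+)-F(y^-)=\lambda\zeta\,G^+(\ell/2,s)\,(\delta^-_s+\delta^-_{s-1})\ge0 .
\end{equation}

Now let $\ell/2\le s\le3\ell/4$. By Kolmogorov's maximal inequality, with probability at least $3/4$ all partial sums of $(y_i)_{i\ne s}$ are at most $2\sqrt\ell$ in absolute value. On this event, for both $y^+$ and $y^-$,
\[
|\log\omega_j|\le3\sqrt\ell\,\log\frac{1+\zeta}{1-\zeta}\le9\zeta\sqrt\ell<\log2,
\]
so $\omega_j\in[1/2,2]$ for all $j$. The Green function $G_0:=(I-K)^{-1}$ of the birth--death chain is
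\[
G_0(i,j)=\Big(\frac1{\omega_{j-1}}+\frac1{\omega_j}\Big)\frac{u(i\wedge j)\,(u(\ell)-u(i\vee j))}{u(\ell)} .
\]
Its entries are at most $u(\ell)\le2\ell$. Its row sums, which are the expected absorption times, are thus at most $2\ell^2$. Also $G_0(\ell/2,s)\ge(\ell/4)(\ell/8)/(2\ell)=\ell/64$.

Since $0\le G\le G_0$, the entries of $G_0-G=(1-\lambda)GKG_0$ are at most $4(1-\lambda)\ell^3\le\ell/128$. Therefore $G(\ell/2,s)\ge\ell/128$. Furthermore, $1-\lambda^T\le(1-\lambda)T$ gives
\[
v(s)\ge\frac{u(s)}{u(\ell)}-2(1-\lambda)\ell^2\ge\frac18-\frac1{256}\ge\frac1{16},
\]
and~\eqref{eq:incr} then gives $\delta_s\ge1/(64\ell)$.

The difference in~\eqref{eq:diff} is thus at least $2^{-14}\zeta$ with probability at least $3/4$, and it is always nonnegative. Since $\hat F_s$ is half of its expectation, $\hat F_s\ge2^{-16}\zeta$. There are at least $\ell/4$ integers $s$ in $[\ell/2,3\ell/4]$, which completes the proof. \qed

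\end{document}
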